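\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FedSWE}{\texttt{FedSWE}}

\title{One Recursion for Staleness and Consensus:\\
A Short Convergence Proof for Federated Learning\\
under Non-stationary Client Unavailability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in federated learning come and go with probabilities that are unknown, unequal and time-varying. Xiang, Ioannidis, Yeh, Joe-Wong and Su (2026) showed that their algorithm \FedSWE{} still converges to a stationary point of a non-convex objective, provided that each client's availability probability averages at least $\delta$ over each window of $P$ rounds. We give a short, self-contained proof of their theorem. The update that an absent client has yet to report, and the disagreement among clients, both obey a linear recursion that contracts once per window. One estimate for such recursions controls both, and the theorem reduces to three linear inequalities between three numbers. The resulting bound has explicit constants, and it implies the original theorem and rate under the original learning rate conditions. A separate argument shows that, with $m$ clients and server weight $k$, the spectral gap in the theorem is at least $(k/(m+k))^2(1-e^{-\delta P})$. The previous guarantee was exponentially small in $P$.
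\end{abstract}

\section{Introduction}

In federated learning, a server trains a model with the help of clients that keep their data to themselves \citep{mcmahan}. The clients are often absent, and some are absent more than others. Averaging whichever updates arrive then favors the frequent participants, and training approaches a stationary point of the wrong objective.

The algorithm \FedSWE{} of \citet{swe} removes this bias without knowing the availability probabilities. A returning client scales its update by the time since its last report, and the server averages the reports with its own previous model. The main theorem of that paper bounds the average squared gradient norm along the run. It allows unbounded gradients, unbounded absences, several local steps, and probabilities that vanish for many rounds in a row.

The proof occupies Appendices C--F of \citet{swe}. It expands the descent inequality into eight terms and computes moments of the absence times. It then bounds an approximation error and a consensus error by separate arguments, and substitutes these bounds into one another.

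We show that most of this work can be avoided. Let $a^t$ count the rounds that a client has missed since its last report. Let $\phi^t$ be any quantity that stays fixed while the client is away, such as the norm of its gradient. Then
\[
a^{t+1}\phi^{t+1}=(a^t\phi^t+\phi^t)\,\one_{\{\text{the client is absent in round }t\}}.
\]
In words, one adds an input and applies a random projection. The consensus error of a gossip method evolves in the same way. In the root-mean-square norm over rounds, clients and randomness, the triangle inequality bounds the state of any such recursion by a multiple of its input. Since $\phi^t$ is carried inside the recursion, we never have to separate the length of an absence from the size of the gradient.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:main}, we derive the convergence of \FedSWE{} from this one estimate (Theorem~\ref{thm:main}). The proof uses no result from the literature. Table~\ref{tab:compare} shows what replaces each step of the original argument.
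\item We recover the theorem and the rate of \citet{swe}, with their dependence on every parameter and their numerical learning rate conditions (Corollary~\ref{cor:source}). Our bound is somewhat stronger, and it does not need the clients to be available independently of one another.
\item In Section~\ref{sec:k}, we improve the worst-case bound on the spectral gap, which \citet{swe} left as an open question. The proof of Theorem~\ref{thm:main} does not depend on this result.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The two proofs. Letters refer to the appendices of \citet{swe}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{swe} & This paper\\
\midrule
Absence times & tail bounds and moment sums (D.3) & Lemma~\ref{lem:idle} with $\phi=1$\\
Approximation error & induction and re-indexing (D.4) & Lemma~\ref{lem:idle} with $\phi=\|\nabla F_i\|$\\
Consensus error & expansion over all past windows (D.5) & Lemma~\ref{lem:gain}\\
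Local steps & recursion over the steps (C.1) & one self-bounding inequality\\
Descent & eight terms (C.2) & one bias term, one noise term\\
Final bound & nested substitutions (E, F) & three linear inequalities\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Client unavailability}

The closest work is \citet{swe} and its conference version \citep{awe}. The latter treats windows of length one and a server without memory, by the same route as the former. We know of no other proof of the theorem. From these papers we take the algorithm, the virtual clients, the mixing matrices, and the imaginary sequence with its decomposition into gradient, drift and noise. Postponed broadcast was analyzed as gossip earlier, for unreliable uplinks \citep{pbc}, and has since been applied to over-the-air aggregation \citep{ota}.

Other remedies for unavailability use different algorithms. They store old updates \citep{gu}, amplify updates periodically \citep{wangji}, or maintain control variables \citep{youpu}. Their guarantees do not cover \FedSWE.

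\subsection{Gossip and small-gain arguments}

Bounding one sequence by another in a norm on whole trajectories, and then closing the loop, is the small-gain method of control theory. \citet{diging} applied it, with contraction over blocks of rounds, to deterministic and strongly convex distributed optimization. Our Lemma~\ref{lem:gain} is a mean-square version of their consensus estimate. Consensus bounds of the same shape, including the better dependence for centered noise, are standard for decentralized SGD \citep{koloskova,even}. Descent along a virtual sequence is also standard \citep{mania,stich}. What we add is the use of the same estimate for absences and echo weights (Lemma~\ref{lem:idle}), which brings the whole proof into one norm. Our bound on the spectral gap starts from the variance dissipation argument of \citet{noot}.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The all-ones vector is $\one$, an indicator is $\one_{\{\cdot\}}$, and $[m]=\{1,\dots,m\}$. The second largest eigenvalue of a symmetric matrix is $\lambda_2$. Sums over $t<T$ or $r<s$ start at $0$. The symbol $\lesssim$ hides only an absolute constant.

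\section{Problem Formulation}

A server and $m$ clients seek to minimize
\[
F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\E_{\xi\sim\mathcal D_i}\,\ell_i(x;\xi),\qquad x\in\mathbb R^d.
\]
The $F_i$ need not be convex, and $F^\star=\inf F$ is finite. Training lasts for rounds $t=0,\dots,T-1$. The random set of clients available in round $t$ is $\cA^t\subseteq[m]$. Put $p_i^t=\Pr(i\in\cA^t)$ and $\delta_{\max}=\max_{i\in[m],\,t<T}p_i^t$. For $n\ge0$, \emph{window $n$} consists of the rounds $nP,\dots,(n+1)P-1$.

\begin{assumption}\label{as:avail}
The events $\{i\in\cA^t\}$ are independent. There are $\delta\in(0,1]$ and an integer $P\ge1$ such that, for every client $i$, the average of $p_i^t$ over every window is at least $\delta$.
\end{assumption}

\citet{swe} use the least such $P$, which they call $P_\delta$. Any valid $P$ will do here. As in their analysis, the data samples $\xi_i^{(t,r)}\sim\mathcal D_i$ are independent of one another and of the sets $\cA^t$.

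\section{The \FedSWE{} Algorithm}

The parameters are learning rates $\eta_l,\eta_g>0$, a number of local steps $s\ge1$, and an integer server weight $k\ge1$. The server model $x^t$ and the client models $x_i^t$ all start at a fixed point $x^0$. Let $\tau_i(t)$ be the last round before $t$ in which client $i$ was available, or $-1$ if there is none. Define the \emph{idle count} and the \emph{echo weight} by
\[
a_i^t=t-\tau_i(t)-1,\qquad w_i^t=(a_i^t+1)\one_{\{i\in\cA^t\}}.
\]
Then $a_i^0=0$, and
\begin{equation}\label{eq:idle}
a_i^{t+1}=(a_i^t+1)\one_{\{i\notin\cA^t\}}=a_i^t+1-w_i^t.
\end{equation}
In round $t$, client $i$ starts from $x_i^{(t,0)}=x_i^t$ and computes
\[
x_i^{(t,r+1)}=x_i^{(t,r)}-\eta_l\nabla\ell_i\bigl(x_i^{(t,r)};\xi_i^{(t,r)}\bigr),\qquad
g_i^t=\frac1s\sum_{r<s}\nabla\ell_i\bigl(x_i^{(t,r)};\xi_i^{(t,r)}\bigr).
\]
Only the available clients do this work, but we define these variables for all clients. With $\gamma=\eta_l\eta_gs$, the models are updated by
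\begin{equation}\label{eq:alg}
x^{t+1}=\frac{kx^t+\sum_{i\in\cA^t}(x_i^t-\gamma w_i^tg_i^t)}{k+|\cA^t|},\qquad
x_i^{t+1}=\begin{cases}x^{t+1},&i\in\cA^t,\\ x_i^t,&i\notin\cA^t.\end{cases}
\end{equation}
This is Algorithm 1 of \citet{swe}.

\section{Convergence Analysis}

\subsection{Assumptions}

The remaining hypotheses are also those of \citet{swe}.

\begin{assumption}\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $i$ and $x$, we have $\E\nabla\ell_i(x;\xi)=\nabla F_i(x)$ and $\E\|\nabla\ell_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:hetero}
There are $\beta,\zeta\ge0$ with $\frac1m\sum_{i=1}^m\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$ for all $x$.
\end{assumption}

Assumptions \ref{as:avail}--\ref{as:hetero} are in force from now on. We abbreviate $\mu=\eta_lsL$ and $\hat\sigma=\sigma/\sqrt s$. Let $\cF^t$ be generated by the available sets and the samples of the rounds before $t$. Let $\cG^t$ be generated by $\cF^t$ and all the available sets, past and future. The gradients grow at most linearly and $w_i^t\le t+1$, so all iterates are square integrable by induction.

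\subsection{Augmented Learning System}

Let $M=m+k$, and represent the server by $k$ virtual clients $i=m+1,\dots,M$ with $x_i^t=x^t$. Let $X^t=[x_1^t,\dots,x_M^t]$ and $J=\one\one^\top/M$. Let $W^t$ be the $M\times M$ matrix that replaces the available and the virtual coordinates by their common average and keeps the others. It is an orthogonal projection, and $W^tJ=JW^t=J$.

Write $W_n=W^{nP}\cdots W^{(n+1)P-1}$. Two numbers describe the effect of a window:
\[
q=\sup_{i,n}\Pr(\text{client $i$ is absent throughout window $n$}),\qquad
\rho=\sup_n\lambda_2\bigl(\E[W_nW_n^\top]\bigr).
\]
Since $(W_n-J)(W_n-J)^\top=W_nW_n^\top-J$, the number $\rho$ is the least constant such that
\begin{equation}\label{eq:rho}
\E\|C(W_n-J)\|^2\le\rho\|C\|^2\qquad\text{for all $n$ and all deterministic $C$.}
\end{equation}
The corresponding time scales, for absence and for mixing, are
\[
D=\frac{4P}{1-q},\qquad K=\frac{4P}{1-\rho}.
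\]
We take $\rho<1$, since otherwise no learning rates meet the conditions below. Proposition~\ref{prop:gap} shows that this always holds. We have
\begin{equation}\label{eq:DK}
4\le D\le K,\qquad D\le4(P+1/\delta).
\end{equation}
To see this, let $v$ be the $i$th row of $I-J$. If client $i$ misses window $n$, then $v(W_n-J)=v$, so \eqref{eq:rho} gives $q\le\rho$. Also, the probability of missing a window is $\prod_t(1-p_i^t)\le e^{-\delta P}\le1/(1+\delta P)$.

\subsection{Imaginary Update Sequence}

For $i\in[m]$, split $w_i^t(g_i^t-\nabla F_i(x_i^t))$ into the drift and the noise
\[
b_i^t=\frac{w_i^t}s\sum_{r<s}\bigl(\nabla F_i(x_i^{(t,r)})-\nabla F_i(x_i^t)\bigr),\qquad
n_i^t=\frac{w_i^t}s\sum_{r<s}\bigl(\nabla\ell_i(x_i^{(t,r)};\xi_i^{(t,r)})-\nabla F_i(x_i^{(t,r)})\bigr).
\]
Let $\Gamma^t$, $U^t$, $B^t$ and $N^t$ be the $d\times M$ matrices whose columns are, respectively,
\[
\nabla F_i(x_i^t),\qquad a_i^t\nabla F_i(x_i^t),\qquad b_i^t,\qquad n_i^t
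\]
for $i\in[m]$, and zero for the virtual clients. The imaginary sequence of \citet{swe} is
\[
Z^t=X^t-\gamma U^t.
\]
It charges each client one gradient step for every round it has missed. Write $\bar x^t=X^t\one/M$ and $\bar z^t=Z^t\one/M$.

In round $t$, either $x_i^{t+1}=x_i^t$ or $a_i^{t+1}=0$. By \eqref{eq:idle}, column $i\in[m]$ of $U^{t+1}-U^t$ is therefore $(1-w_i^t)\nabla F_i(x_i^t)$. Moreover $U^{t+1}W^t=U^{t+1}$, because the columns being averaged are zero. The update \eqref{eq:alg} subtracts $\gamma w_i^tg_i^t$ from column $i$ of $X^t$ and then multiplies by $W^t$. Hence
\begin{equation}\label{eq:Z}
Z^{t+1}=\bigl(Z^t-\gamma(\Gamma^t+B^t+N^t)\bigr)W^t.
\end{equation}

\subsection{Main Convergence Results}\label{sec:main}

We measure a sequence $Y=(Y^t)$ of random matrices by the norm
\[
\|Y\|_T=\Bigl(\frac1{mT}\sum_{t<T}\E\|Y^t\|^2\Bigr)^{1/2}.
\]
Scalars $(\phi_i^t)_{i\in[m]}$ are treated as $1\times m$ matrices and multiplied entrywise. In particular $\|1\|_T=1$. The first lemma is the main tool. All proofs are in the appendices.

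\begin{lemma}[Contracted recursions]\label{lem:gain}
Let $\Pi^t$ be square matrices of operator norm at most $1$, each determined by $\cA^t$. Suppose that, for some $\theta\in[0,1)$,
\[
\E\|C\,\Pi^{nP}\cdots\Pi^{(n+1)P-1}\|^2\le\theta\|C\|^2\qquad\text{for all $n$ and all deterministic $C$.}
\]
Let $Y^0=0$ and $Y^{t+1}=(Y^t+H^t)\Pi^t$, where $H^t$ is square integrable and $\cF^{t+1}$-measurable. Put $\kappa=4P/(1-\theta)$. Then $\|Y\|_T\le\kappa\|H\|_T$. If $\E[H^t\mid\cG^t]=0$ for all $t$, then $\|Y\|_T\le\sqrt\kappa\,\|H\|_T$.
\end{lemma}

Taking $\Pi^t$ to be the projection onto the absent clients gives the bounds we need on idle counts and echo weights.

\begin{lemma}[Idle counts and echo weights]\label{lem:idle}
Let $\phi_i^t$ be square integrable, $\cF^t$-measurable scalars such that $\phi_i^{t+1}=\phi_i^t$ whenever $i\notin\cA^t$. Then
\[
\|a\phi\|_T\le D\|\phi\|_T,\qquad \|w\phi\|_T\le2\sqrt D\,\|\phi\|_T.
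\]
\end{lemma}

The rest of the analysis relates three numbers: the size $G$ of the global gradient, the size $R$ of the local gradients, and the total error $e$. They are
\[
G=\Bigl(\frac1T\sum_{t<T}\E\|\nabla F(\bar z^t)\|^2\Bigr)^{1/2},\qquad
R=\|\Gamma\|_T+\hat\sigma,\qquad
e=L\|X-ZJ\|_T+\|B\|_T.
\]
Note that column $i$ of $X^t-Z^tJ$ is $x_i^t-\bar z^t$. We also set
\begin{equation}\label{eq:eps}
\varepsilon=\eta_lsL\bigl(2\eta_gK+5\sqrt D\bigr)=2\gamma LK+5\mu\sqrt D,\qquad
\Omega=\min\{D,\ \delta_{\max}D^2\}.
\end{equation}

\begin{lemma}[Local steps]\label{lem:local}
Given $\cG^t$, the columns of $N^t$ are independent and centered. Moreover $\|N\|_T\le2\sqrt\Omega\,\hat\sigma$. If $\mu\le1/2$, then $\|B\|_T\le4\mu\sqrt D\,R$.
\end{lemma}

A second use of Lemma~\ref{lem:gain}, with $\Pi^t=W^t-J$, bounds the consensus error and leads to the next estimate.

\begin{proposition}[Total error]\label{prop:error}
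If $\varepsilon\le1/4$, then $e\le\varepsilon R$.
\end{proposition}

By \eqref{eq:Z}, the mean $\bar z^t$ performs stochastic gradient descent on $F$ with a bias whose root-mean-square size is at most $e$.

\begin{lemma}[Descent]\label{lem:descent}
If $\gamma L\le1/2$, then $G^2\le S+e^2$, where
\[
S=\frac{2M}m\,\frac{F(x^0)-F^\star}{\gamma T}+\frac{8\gamma L\Omega\hat\sigma^2}M.
\]
\end{lemma}

Assumption~\ref{as:hetero} bounds $R$ in terms of $G$ and $e$, which closes the loop.

\begin{theorem}[Convergence error]\label{thm:main}
Let Assumptions \ref{as:avail}--\ref{as:hetero} hold, and let $\varepsilon\sqrt{1+\beta^2}\le1/4$. For every $T\ge1$, each of the quantities
\[
\frac1T\sum_{t<T}\E\|\nabla F(\bar z^t)\|^2,\qquad
\frac1T\sum_{t<T}\E\|\nabla F(\bar x^t)\|^2,\qquad
\frac{L^2}{MT}\sum_{t<T}\sum_{i=1}^M\E\|x_i^t-\bar x^t\|^2
\]
is at most
\begin{equation}\label{eq:main}
\frac{16M}m\,\frac{F(x^0)-F^\star}{\eta_l\eta_gsT}
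+\frac{64\,\eta_l\eta_gL\Omega\sigma^2}M
+64\,\varepsilon^2\Bigl(\zeta^2+\frac{\sigma^2}s\Bigr).
\end{equation}
\end{theorem}

We now put this in the form of \citet[Section 6.4]{swe}. Their mixing parameter $\rho_k$ is the largest value over $n$ of $\lambda_2$ of the expected square of $W_n$. For $P>1$ the matrix $W_n$ need not be symmetric. Their contraction lemma corresponds to reading the square as $W_nW_n^\top$, which gives $\rho_k=\rho$. Their Appendix D.6 expands it as $W_n^\top W_n$. The next statement holds under either reading.

\begin{corollary}[The theorem and rate of Xiang et al.]\label{cor:source}
Let Assumptions \ref{as:avail}--\ref{as:hetero} hold, let $T\ge1$, and put $V=(P-1)^2+\delta^{-2}$. Suppose that
\begin{equation}\label{eq:rates}
\eta_l\eta_g\le\frac{(1-\rho_k)\sqrt m}{96\,sL\sqrt{PMV(\beta^2+1)}},\qquad
\eta_l\le\frac1{216\,sL\sqrt{V(\beta^2+1)}}.
\end{equation}
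Let $\mathcal E$ be any of the three quantities in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $\eta_g\ge1$, then
\begin{align*}
\mathcal E\lesssim{}&\frac Mm\,\frac{F(x^0)-F^\star}{\eta_l\eta_gsT}
+\frac{\delta_{\max}\eta_l\eta_gL\sigma^2}m\,V\\
&+\frac Mm\,\eta_l^2\eta_g^2s^2L^2P(\sigma^2+\zeta^2)\,V\Bigl[1+\frac1{(1-\rho_k)^2}\Bigr].
\end{align*}
\item[(b)] If $\eta_l=1/(\sqrt T\,sL)$ and $\eta_g=\sqrt{s\delta m}$, then
\begin{align*}
\mathcal E\lesssim{}&\frac Mm\,\frac{L(F(x^0)-F^\star)}{\sqrt{s\delta mT}}
+\frac{\delta_{\max}\sigma^2}{\delta^{3/2}\sqrt{smT}}\,\delta^2V\\
&+\frac Mm\,\frac{smP}T(\sigma^2+\zeta^2)\,\delta^2V\Bigl[1+\frac1{(1-\rho_k)^2}\Bigr].
\end{align*}
\end{itemize}
\end{corollary}

Part (a) for $\bar z^t$ is their main theorem, and part (b) for $\bar x^t$ is its corollary.

\begin{remark}[The condition $\eta_g\ge1$]
\citet[Appendix E]{swe} adopt $\eta_g\ge1$ as a convention inside their proof. Theorem~\ref{thm:main} and part (b) do not need it, but part (a) is false without a lower bound on $\eta_g$. Take $m=s=2$, full availability, exact gradients, $F_1(x)=x^2/2+x$ and $F_2(x)=-x$. Then
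\[
x^{t+1}=x^t-\frac\gamma M\Bigl[\Bigl(1-\frac{\eta_l}2\Bigr)(x^t+1)-1\Bigr].
\]
Fix an admissible $\eta_l$. For every small $\eta_g$, the iterates tend to $\eta_l/(2-\eta_l)$, which is not a stationary point of $F(x)=x^2/4$. The right side of (a), however, tends to $O(\eta_g^2)$ as $T\to\infty$.
\end{remark}

\begin{remark}[Linear speedup]
Take $\eta_l=1/(\sqrt T\,sL)$ and $\eta_g=M\sqrt{s/(mD)}$. For large $T$, the first two terms of \eqref{eq:main} are
\[
\lesssim\bigl(L(F(x^0)-F^\star)+\sigma^2\bigr)\sqrt{\frac{P+1/\delta}{smT}},
\]
and the third is $O(1/T)$. The leading term thus has linear speedup in $s$ and $m$ for every $k$.
\end{remark}

\begin{remark}[Correlated availability]
No step uses independence of availability across clients. Independence across rounds within a window enters Theorem~\ref{thm:main} only through the second entry of $\Omega$. If different windows are independent, with arbitrary dependence inside each, the theorem therefore holds with $\Omega=D$. The bound $q\le e^{-\delta P}$ is then replaced by $q\le1-\delta$.
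\end{remark}

\subsection{Impacts of $k$}\label{sec:k}

Theorem~\ref{thm:main}, like the original, is stated in terms of the spectral gap. For $P>1$, \citet{swe} use conductance to guarantee a gap of at least
\[
\frac{(m^2\delta+k^2+2mk)^2\delta^2}{8M^{4P+2}},
\]
and they ask whether this can be improved. The exponential loss in $P$ can be removed.

\begin{proposition}[Spectral gap]\label{prop:gap}
We have $(k/M)^2(1-q)\le1-\rho\le1-q$, and the same bounds hold for $\rho_k$ under either reading. In particular,
\[
1-\rho\ge\Bigl(\frac k{m+k}\Bigr)^2\bigl(1-e^{-\delta P}\bigr),\qquad
K\le4\Bigl(1+\frac mk\Bigr)^2\Bigl(P+\frac1\delta\Bigr).
\]
\end{proposition}

For $k=m$ we get $K\le4D$ and $M/m=2$. Since $K\ge D$ for every $k$, both the mixing time and the factor $M/m$ are then within a constant of their least possible values. This agrees with the choice $k=\Theta(m)$ that \citet{swe} recommend from their experiments.

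\section{Conclusion}

The absence of a client and the disagreement among clients follow the same kind of recursion. Bounding that recursion once, in a norm on whole trajectories, gives a short proof that \FedSWE{} converges. The argument still needs different windows to be independent, and it needs availability to be independent of the data samples. We do not know how far these two requirements can be relaxed.

\appendix
\section*{Appendices}

Appendices \ref{app:inter}--\ref{app:main} prove Theorem~\ref{thm:main}. Appendix~\ref{app:source} converts it to the parameters of \citet{swe}, and Appendix~\ref{app:gap} proves the bound on the spectral gap.

\section{Intermediate Results}\label{app:inter}

\subsection{Contracted recursions (Lemma~\ref{lem:gain})}

\begin{proof}
Put $Y^t=H^t=0$ and $\Pi^t=I$ for $t<0$. Going back $2P$ rounds gives
\begin{equation}\label{eq:unroll}
Y^t=Y^{t-2P}\,\Pi^{t-2P}\cdots\Pi^{t-1}+\sum_{j=1}^{2P}H^{t-j}\,\Pi^{t-j}\cdots\Pi^{t-1}.
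\end{equation}
The first term vanishes if $t\le2P$. Otherwise the rounds $t-2P,\dots,t-1$ contain a whole window. The factors of that window are independent of everything to their left, and the other factors do not increase norms. In both cases, the first term has mean square at most $\theta\,\E\|Y^{t-2P}\|^2$.

Delaying a sequence does not increase $\|\cdot\|_T$. The triangle inequality therefore gives
\[
\|Y\|_T\le\sqrt\theta\,\|Y\|_T+2P\|H\|_T.
\]
The first claim follows because $1-\sqrt\theta\ge(1-\theta)/2$.

Now suppose that $\E[H^t\mid\cG^t]=0$ for all $t$. Term $j$ of the sum in \eqref{eq:unroll} is centered given $\cG^{t-j}$, while the first term and the terms with larger $j$ are $\cG^{t-j}$-measurable. All terms are thus orthogonal in $L^2$. Hence $\|Y\|_T^2\le\theta\|Y\|_T^2+2P\|H\|_T^2$, which gives the second claim.
\end{proof}

\subsection{Idle counts and echo weights (Lemma~\ref{lem:idle})}

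\begin{proof}
Let $Y_i^t=a_i^t\phi_i^t$. By \eqref{eq:idle} and the hypothesis on $\phi$,
\[
Y_i^{t+1}=(Y_i^t+\phi_i^t)\one_{\{i\notin\cA^t\}},\qquad
w_i^t\phi_i^t=(Y_i^t+\phi_i^t)\one_{\{i\in\cA^t\}}.
\]
Lemma~\ref{lem:gain} with $\Pi^t=\operatorname{diag}(\one_{\{i\notin\cA^t\}})$ and $\theta=q$ gives $\|Y\|_T\le D\|\phi\|_T$. The two identities also give
\[
(w_i^t\phi_i^t)^2=(Y_i^t+\phi_i^t)^2-(Y_i^{t+1})^2.
\]
Sum over $i$ and $t<T$. The squares of $Y$ telescope and $Y^0=0$, so by Cauchy--Schwarz
\[
\|w\phi\|_T^2\le2\|Y\|_T\|\phi\|_T+\|\phi\|_T^2\le4D\|\phi\|_T^2.\qedhere
\]
\end{proof}

\subsection{Local steps (Lemma~\ref{lem:local})}

\begin{proof}
Condition on $\cG^t$, which fixes $x_i^t$ and $w_i^t$, and write $\|\cdot\|_*$ for the conditional $L^2$ norm. The clients use independent samples. For each client, the $s$ gradient errors of the round are martingale differences of variance at most $\sigma^2$. Their partial sums are therefore centered and have norm at most $\sqrt s\,\sigma=s\hat\sigma$. This proves the first claim and shows that $\|N\|_T\le\hat\sigma\|w\|_T$.

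Lemma~\ref{lem:idle} with $\phi=1$ gives $\|w\|_T\le2\sqrt D$ and $\|a\|_T\le D$. Since $\E(w_i^t)^2=p_i^t\,\E(a_i^t+1)^2$, we also have $\|w\|_T\le\sqrt{\delta_{\max}}\,(D+1)$. Thus $\|w\|_T\le2\sqrt\Omega$.

For the drift, put $\phi_i^t=\|\nabla F_i(x_i^t)\|+\hat\sigma$ and $u=\max_{r<s}\|\nabla F_i(x_i^{(t,r)})-\nabla F_i(x_i^t)\|_*$. Smoothness and the local update rule give
\[
u\le L\max_{r<s}\|x_i^{(t,r)}-x_i^t\|_*\le L\eta_l\bigl(s\|\nabla F_i(x_i^t)\|+su+s\hat\sigma\bigr)=\mu(\phi_i^t+u).
\]
For $\mu\le1/2$ this yields $\|b_i^t\|_*\le w_i^tu\le2\mu w_i^t\phi_i^t$. By Lemma~\ref{lem:idle}, $\|B\|_T\le4\mu\sqrt D\,\|\phi\|_T\le4\mu\sqrt D\,R$.
\end{proof}

\subsection{Total error (Proposition~\ref{prop:error})}

\begin{proof}
The hypothesis gives $\gamma LK\le1/8$ and $\mu\le1/2$. Lemma~\ref{lem:idle} with $\phi_i^t=\|\nabla F_i(x_i^t)\|$ gives
\[
\|X-Z\|_T=\gamma\|U\|_T\le\gamma D\|\Gamma\|_T.
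\]
By \eqref{eq:Z}, the matrix $Y^t=Z^t-Z^tJ$ starts at zero and satisfies
\[
Y^{t+1}=\bigl(Y^t-\gamma(\Gamma^t+B^t)-\gamma N^t\bigr)(W^t-J).
\]
The projections $W^t-J$ multiply to $W_n-J$ over window $n$, so Lemma~\ref{lem:gain} applies with $\theta=\rho$. The recursion is linear, so we may treat the two inputs separately, and the second is centered. Hence
\[
\|Z-ZJ\|_T\le\gamma K\bigl(\|\Gamma\|_T+\|B\|_T\bigr)+\gamma\sqrt K\,\|N\|_T.
\]
Add the two bounds and use $D\le K$ and $\|N\|_T\le2\sqrt K\hat\sigma$. This gives $\|X-ZJ\|_T\le\gamma K(2R+\|B\|_T)$, and so
\[
e\le2\gamma LKR+\tfrac98\|B\|_T\le\bigl(2\gamma LK+5\mu\sqrt D\bigr)R.\qedhere
\]
\end{proof}

\section{Descent Lemma (Lemma~\ref{lem:descent})}

\begin{proof}
Put $\alpha=\gamma m/M$, $h^t=(\Gamma^t+B^t)\one/m$ and $\nu^t=N^t\one/m$. By \eqref{eq:Z}, $\bar z^{t+1}=\bar z^t-\alpha(h^t+\nu^t)$. We use smoothness, $\E[\nu^t\mid\cG^t]=0$ and $\alpha L\le1/2$ to get
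\begin{align*}
\E F(\bar z^{t+1})-\E F(\bar z^t)
&\le-\alpha\,\E\langle\nabla F(\bar z^t),h^t\rangle+\frac\alpha2\E\|h^t\|^2+\alpha^2L\,\E\|\nu^t\|^2\\
&=-\frac\alpha2\E\|\nabla F(\bar z^t)\|^2+\frac\alpha2\E\|h^t-\nabla F(\bar z^t)\|^2+\alpha^2L\,\E\|\nu^t\|^2.
\end{align*}
By Assumption~\ref{as:smooth} and Cauchy--Schwarz,
\[
\|h^t-\nabla F(\bar z^t)\|\le\bigl(L\|X^t-Z^tJ\|+\|B^t\|\bigr)/\sqrt m.
\]
The average of $\E\|h^t-\nabla F(\bar z^t)\|^2$ over $t<T$ is therefore at most $e^2$. By Lemma~\ref{lem:local}, the average of $\E\|\nu^t\|^2$ equals $\|N\|_T^2/m\le4\Omega\hat\sigma^2/m$. Sum over $t<T$, use $\bar z^0=x^0$, and divide by $\alpha T/2$.
\end{proof}

\section{Convergence Error (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
Assumption~\ref{as:hetero} says that $\frac1m\sum_i\|\nabla F_i(x)\|^2\le(1+\beta^2)\|\nabla F(x)\|^2+\zeta^2$. Apply this at $\bar z^t$, and pass from $\bar z^t$ to $x_i^t$ by smoothness. Together with Proposition~\ref{prop:error} and Lemma~\ref{lem:descent}, we obtain
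\[
R\le e+\sqrt{1+\beta^2}\,G+\zeta+\hat\sigma,\qquad e\le\varepsilon R,\qquad G\le\sqrt S+e.
\]
Since $\varepsilon\sqrt{1+\beta^2}\le1/4$, these give $e\le\frac14e+\frac14(\sqrt S+e)+\varepsilon(\zeta+\hat\sigma)$. Thus $e\le\frac12\sqrt S+2\varepsilon(\zeta+\hat\sigma)$, and
\[
(G+e)^2\le\bigl(2\sqrt S+4\varepsilon(\zeta+\hat\sigma)\bigr)^2\le8S+64\varepsilon^2(\zeta^2+\hat\sigma^2).
\]
The right side is \eqref{eq:main}. It remains to see that each quantity in the theorem is at most $(G+e)^2$. The first is $G^2$. For the other two, use smoothness and the identity
\[
\|\bar x^t-\bar z^t\|^2+\frac1M\sum_{i=1}^M\|x_i^t-\bar x^t\|^2=\frac1M\|X^t-Z^tJ\|^2,
\]
whose right side has expected time average at most $e^2/L^2$.
\end{proof}

\section{Convergence Rate (Corollary~\ref{cor:source})}\label{app:source}

\subsection{The two readings of $\rho_k$}

We claim that, under either reading,
\begin{equation}\label{eq:readings}
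1-\rho\ge\tfrac12(1-\rho_k).
\end{equation}
Only $\rho_k=\sup_n\lambda_2(\E[W_n^\top W_n])$ needs an argument. In that case Jensen's inequality shows that $\E W_n-J$ has operator norm at most $\sqrt{\rho_k}$.

Number the rounds of window $n$ from $0$ to $P-1$. Take a deterministic row vector $v^0$ with $v^0\one=0$, and put $v^{t+1}=v^tW^t$. As $W^t$ is an orthogonal projection,
\begin{equation}\label{eq:pyth}
\sum_{t<P}\|v^{t+1}-v^t\|^2=\|v^0\|^2-\|v^P\|^2.
\end{equation}
Write $\operatorname{Var}v=\E\|v-\E v\|^2$. The conditional mean of $v^{t+1}$ given $v^t$ is $v^t\,\E W^t$, and $\E W^t$ is a contraction. The law of total variance then gives $\operatorname{Var}v^{t+1}\le\operatorname{Var}v^t+\E\|v^{t+1}-v^t\|^2$. Summing and using \eqref{eq:pyth}, we find
\[
\E\|v^P\|^2-\|\E v^P\|^2\le\|v^0\|^2-\E\|v^P\|^2.
\]
Since $\|\E v^P\|^2\le\rho_k\|v^0\|^2$, we get $2\E\|v^P\|^2\le(1+\rho_k)\|v^0\|^2$. This proves \eqref{eq:readings}.

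\subsection{Substituting the parameters}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
As $P$ is a positive integer, $V\ge(P-1)^2+1\ge P$. By \eqref{eq:readings} and \eqref{eq:DK},
\begin{equation}\label{eq:convert}
K\le\frac{8P}{1-\rho_k}\le\frac{8\sqrt{PV}}{1-\rho_k},\qquad
D\le4\Bigl(P-1+\frac2\delta\Bigr)\le4\sqrt{5V}\le9\sqrt V.
\end{equation}
In particular $\sqrt D\le3\sqrt V$, so the conditions \eqref{eq:rates} give
\[
\varepsilon\sqrt{1+\beta^2}\le\frac{16}{96}+\frac{15}{216}<\frac14.
\]
Theorem~\ref{thm:main} therefore applies. Since $\Omega\le81\delta_{\max}V$ and $M\ge m$, the first two terms of \eqref{eq:main} are at most constant multiples of the first two terms in (a) and in (b). It remains to bound $\varepsilon^2$.

In (a), we have $\eta_g\ge1$ and $\sqrt D\le K$, so $\varepsilon\le7\gamma LK$. By \eqref{eq:convert}, $\varepsilon^2\lesssim\gamma^2L^2PV/(1-\rho_k)^2$.

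In (b), we use $D\le K\le8P/(1-\rho_k)$ to get
\[
\varepsilon^2\le\frac{8s\delta mK^2+50D}T\lesssim\frac{smP(\delta P+1)}{(1-\rho_k)^2T}.
\]
Finally, $\delta P+1\le\delta(P-1)+2\le3\bigl(\delta^2(P-1)^2+1\bigr)=3\delta^2V$.
\end{proof}

\section{Spectral Gap (Proposition~\ref{prop:gap})}\label{app:gap}

\begin{proof}
The inequality $q\le\rho$ was shown after \eqref{eq:DK}. For the other one, fix a window and take $v^0,\dots,v^P$ as in \eqref{eq:pyth}. Averaging the virtual coordinates of $v^0$ keeps $v^0\one=0$, leaves $v^P$ unchanged and does not increase $\|v^0\|$. We may thus assume that the virtual coordinates of each $v^t$ have a common value $c^t$.

Let $\mathcal S$ be the set of clients available at least once in the window. For $i\in\mathcal S$, let $t_i$ be the first such round, and let $y_i=v_i^0-c^{t_i+1}$ be the amount by which coordinate $i$ drops in that round. By \eqref{eq:pyth},
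\[
\|y\|^2\le\|v^0\|^2-\|v^P\|^2.
\]
We show that these first jumps control how far the server moves. Let $\mathcal O_t=\{i\in\cA^t:t_i<t\}$. The averaging rule can be written as
\[
(k+|\mathcal O_t|)\,c^{t+1}=kc^t+\sum_{i\in\mathcal O_t}v_i^t+\sum_{i:\,t_i=t}y_i.
\]
Each $v_i^t$ with $i\in\mathcal O_t$ is one of $c^1,\dots,c^t$. So $c^{t+1}$ differs from a convex combination of $c^0,\dots,c^t$ by at most $\frac1k\sum_{i:\,t_i=t}|y_i|$. By induction,
\[
\max_{t\le P}|c^t-c^0|\le\frac1k\sum_{i\in\mathcal S}|y_i|\le\frac{\sqrt m}k\|y\|.
\]
Since $v_i^0-c^0=y_i+(c^{t_i+1}-c^0)$, the triangle inequality gives
\[
\Bigl(\sum_{i\in\mathcal S}(v_i^0-c^0)^2\Bigr)^{1/2}\le\|y\|+\frac mk\|y\|=\frac Mk\|y\|.
\]
Each client lies in $\mathcal S$ with probability at least $1-q$. Squaring, taking expectations and using $v^0\one=0$, we conclude that
\[
(1-q)\|v^0\|^2\le(1-q)\|v^0-c^0\one^\top\|^2\le\frac{M^2}{k^2}\bigl(\|v^0\|^2-\E\|v^P\|^2\bigr).
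\]
Hence $1-\rho\ge(k/M)^2(1-q)$. Reversing the rounds of each window replaces $W_n$ by $W_n^\top$ and preserves $q$, so both bounds also hold under the other reading of $\rho_k$. The last two claims follow from $q\le e^{-\delta P}$ and \eqref{eq:DK}.
\end{proof}

\end{document}
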